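# A Necessary and Sufficient Condition for the Uniform Stability of a Particle Approximation of the Filter Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of the optimal filter with respect to a model parameter can be approximated by a particle method based on backward kernels. Del Moral, Doucet and Singh proved that its $\mathbb L_r$ error is of order $N^{-1/2}$, uniformly in time, when the transition density and the likelihood are bounded above and below and the score is bounded. We keep the bounds on the likelihood and determine exactly which ergodic signals have this property. It holds for all such likelihoods if and only if the signal is $\alpha$-mixing and cannot linger in rare sets. It is also equivalent to boundedness of the exact derivative, and to time-uniform convergence of the bootstrap filter at rate $N^{-1/2}$. No drift condition and no upper or lower bound on the transition density, even a local one, is assumed. Scores and test functions may be unbounded. A central limit theorem with uniformly bounded variance holds under the same conditions. For a stationary first-order autoregression, the criterion says that the noise has moments of all orders.

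*Some key words*: Hidden Markov Models, Sequential Monte Carlo, Filter derivative, Backward kernels, Time-uniform bounds.

## 1 Introduction

A state-space model consists of a hidden Markov chain $\{X_n\}_{n\ge0}$, called the signal, and of observations $\{Y_n\}_{n\ge0}$ which are independent given the signal. The signal takes values in a measurable space $\mathcal X$. It has initial density $\pi_\theta$ and transition density $f_\theta(x'|x)$ with respect to a $\sigma$-finite measure $dx$, and $Y_n$ has conditional density $g_\theta(y|X_n)$.

Fix a record of observations and let $g_k(x)$ be any positive multiple of $g_\theta(y_k|x)$. The law of $X_{0:n}$ given $y_{0:n-1}$ is
$$
\mathbb Q_n(dx_{0:n})\propto \pi_\theta(x_0)\,dx_0\prod_{k=1}^n g_{k-1}(x_{k-1})f_\theta(x_k|x_{k-1})\,dx_k .
$$
Its last marginal $\eta_n$ is the filter. The bootstrap particle filter approximates $\eta_n$ by $\eta_n^N=N^{-1}\sum_i\delta_{X_n^i}$. Given the past, the particles $X_n^1,\dots,X_n^N$ are independent with law
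$$
\widetilde\eta_n(dz)=\frac{\eta^N_{n-1}\big(g_{n-1}f_\theta(z|\cdot)\big)}{\eta^N_{n-1}(g_{n-1})}\,dz,\qquad \widetilde\eta_0=\pi_\theta. \tag{1.1}
$$

This paper concerns the approximation $\zeta_n^N$ of the filter derivative $\zeta_n=\nabla_\theta\eta_n$ described in Poyiadjis et al. (2011). Del Moral, Doucet and Singh (2015) proved that $\sqrt N(\zeta_n^N-\zeta_n)(\varphi)$ is bounded in every $\mathbb L_r$, uniformly in $n$, $N$, $\theta$ and the observations. They assumed the following.

**(A)** The dominating measures are finite, $\rho^{-1}\le f_\theta\le\rho$, $\delta^{-1}\le g_\theta\le\delta$, and the gradients of $\log\pi_\theta$, $\log f_\theta$ and $\log g_\theta$ are uniformly bounded.

They raised the problem of weakening (A). Under assumptions of the same type, Tadić and Doucet (2021) bounded the bias, and Olsson and Westerborn Alenlöv (2020) bounded the asymptotic variance of a linear-cost variant. On non-compact spaces, Whiteley (2013) and Douc et al. (2014) controlled the asymptotic variance of the particle filter, and Jasra (2015) that of backward smoothing. Del Moral and Gerber (2026) obtained non-asymptotic bounds for the particle filter with logarithmic factors in $N$ and in the horizon. Del Moral, Gerber and Jasra (2026) obtained the time-uniform rate $N^{-1/2}$ for time-homogeneous Feynman–Kac flows under Lyapunov conditions. These works allow likelihoods that vanish at infinity. They give sufficient conditions involving a local minorization, and they do not treat $\zeta_n^N$.

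We keep the two-sided bound on the likelihood and replace the assumption on the signal by a necessary and sufficient one (Theorem 3.1). Since $\zeta_n^1=0$, the case $N=1$ of the uniform bound says only that the exact derivative is bounded. For an ergodic signal we show that this case, required for all bounded likelihoods, already implies the bound for every $N$ and $r$. To our knowledge no such characterization was known.

The existing proofs use the fact that, under (A), every particle backward kernel is a contraction. Without bounds on $f_\theta$ this fails. We use instead a linear inequality for a measure on pairs of states, whose coefficients do not depend on $N$ (Lemma 6.4).

Several ideas come from earlier work.

- The expansion in local sampling errors is that of Del Moral (2004) and Del Moral, Doucet and Singh (2015).
- Weighting pairs of particles by the squared normalizing constant comes from Cérou et al. (2011) and Lee and Whiteley (2018).
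- The principle that stability is due to backward paths being able to separate appears in Olsson and Westerborn (2017) and Dau and Chopin (2023).
- Our condition on rare sets, and its use to obtain exponential decay, are related to the uniformly integrable operators of Wu (2000) and the multiplicative regularity of Kontoyiannis and Meyn (2005).
- That a weak estimate valid under all perturbations implies strong ones is a theme of Dobrushin and Shlosman (1987).

Section 2 recalls the algorithm, Section 3 states the results and Section 4 applies them. The two theorems are proved in the Appendix.

### 1.1 Notation and definitions

From now on $\theta$ is omitted. It indexes an arbitrary family of signals, possibly a single one. *Every supremum, infimum and constant below is uniform in $\theta$.*

Let $P(x,dz)=f(z|x)dz$. We write $\pi_n$ for the law of $X_n$ and for its density. For a function $h$, let $\|h\|=\sup|h|$ and $\|h\|_{n,p}=\pi_n(|h|^p)^{1/p}$. The $\mathbb L_p$ norm of a random variable is $\|\cdot\|_p$, and $(h\otimes h)(x,x')=h(x)h(x')$.

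For $\Lambda\ge1$, let $\mathcal G(\Lambda)$ be the set of sequences $g=(g_k)_{k\ge0}$ of measurable functions with $1\le g_k\le\Lambda$. Under (A) one may take $\Lambda=\delta^2$. For $g\in\mathcal G(\Lambda)$ put
$$
\bar g_k=\frac{g_k}{\eta_k(g_k)},\qquad Q_{k+1}(x,dz)=\bar g_k(x)P(x,dz),\qquad Q_{k,n}=Q_{k+1}\cdots Q_n,\qquad G_{k,n}=Q_{k,n}(1),
$$
where $Q_{n,n}$ is the identity. Then $\Lambda^{-1}P\le Q_k\le\Lambda P$, $\eta_kQ_{k,n}=\eta_n$ and $\eta_k(G_{k,n})=1$.

The particle backward kernels are
$$
M_n^N(z,dx)=\frac{\eta_{n-1}^N(dx)\,g_{n-1}(x)f(z|x)}{\eta_{n-1}^N\big(g_{n-1}f(z|\cdot)\big)},
$$
with $M_n^N(z,\cdot)=\eta^N_{n-1}$ when the denominator vanishes. Finally, $\mathcal F_n$ is generated by the particle positions up to time $n$, and $\mathcal F_{-1}$ is trivial.

## 2 Computing the filter derivative

We treat one coordinate of the gradient at a time. The scores are $t_0=\nabla\log\pi$ and $t_k(x,z)=\nabla\log\big(g_{k-1}(x)f(z|x)\big)$. Let $T_n=t_0(x_0)+\sum_{k=1}^nt_k(x_{k-1},x_k)$. Whenever differentiation under the integral is allowed, the derivative of $\eta_n(\varphi)$ is
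$$
\zeta_n(\varphi)=\mathbb Q_n\big[(\varphi(x_n)-\eta_n(\varphi))\,T_n\big]. \tag{2.1}
$$
We take (2.1) as the definition of $\zeta_n$ for arbitrary functions $t_k$.

**Algorithm 1: The particle filter derivative.** Set $\overline T_0^N=t_0$. At each time $n\ge0$:

- Sample $X_n^1,\dots,X_n^N$ from (1.1).
- If $n\ge1$, evaluate at these particles the function
$$
\overline T_n^N(z)=\int M_n^N(z,dx)\big(\overline T_{n-1}^N(x)+t_n(x,z)\big). \tag{2.2}
$$
- Return $\zeta_n^N(\varphi)=\eta_n^N(\varphi\overline T_n^N)-\eta_n^N(\varphi)\,\eta_n^N(\overline T_n^N)$.

We call $t$ an *observation score* if $t_0=0$ and $t_{k+1}(x,z)=s_k(x)$ with $\|s_k\|\le1$. Every $g\in\mathcal G(\Lambda)$ and every observation score arise from an observation model satisfying the bounds in (A). Indeed, keep the signal fixed and take binary observations with success probabilities $g_k(x)e^{\vartheta s_k(x)}/(2e\Lambda)$, $|\vartheta|<1$. Observe only successes, and differentiate at $\vartheta=0$. Including $k$ in the observation makes this model time homogeneous.

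## 3 Stability of the particle estimates

The criterion involves the signal alone. Define
$$
\alpha(m)=\sup_{k\ge0}\ \sup_{\|h\|\le1}\ \pi_k\big(|P^mh-\pi_{k+m}(h)|\big),
$$
$$
\kappa(\varepsilon)=\sup\ \mathbb P\big(X_k\in A_k,\dots,X_{k+\ell-1}\in A_{k+\ell-1}\big)^{1/\ell}.
$$
The last supremum is over $k\ge0$, $\ell\ge1$ and sets with $\pi_j(A_j)\le\varepsilon$. Up to a constant factor, $\alpha$ is Rosenblatt's mixing coefficient. The number $\kappa(\varepsilon)$ is the largest probability per step of remaining in sets of probability at most $\varepsilon$.

**(B)** $\alpha(m)\to0$ as $m\to\infty$, and $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.

No rate is required in either limit. We also need the existence of a transition density not to degenerate as $n$ or $\theta$ varies.

**(O)** $\omega:=\inf_n\omega_n>0$, where $\omega_n=\iint\pi_n(dx)\min\{f(z|x),\pi_{n+1}(z)\}\,dz$.

*Condition (O) is automatic for a single signal that is stationary, or ergodic in the sense that $\pi_n$ converges in total variation.* Indeed,
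$$
\omega_n=\mathbb E\min\{1,\pi_{n+1}(X_{n+1})/f(X_{n+1}|X_n)\}>0
$$
for each $n$. Moreover $\omega_n$ converges to the same quantity computed under the limiting invariant law, which is also positive.

**Theorem 3.1.** *Assume (O). The following statements are equivalent.*

*(i) Condition (B) holds.*

*(ii) For every $\Lambda\ge1$, $r\ge1$ and sequence $(K_p)_{p\ge1}$ of finite constants, there is $C_r<\infty$ such that*
$$
\sqrt N\,\big\|\zeta_n^N(\varphi)-\zeta_n(\varphi)\big\|_r\le C_r
$$
*for all $n\ge0$, $N\ge1$, $g\in\mathcal G(\Lambda)$ and all $t,\varphi$ that satisfy, under the law of the signal,*
$$
\|t_k(X_{k-1},X_k)\|_p\le K_p,\qquad\|\varphi(X_n)\|_p\le K_p\qquad\text{for all integers }k\ge0,\ p\ge1. \tag{3.1}
$$

*(iii) For every $\Lambda$, the exact derivative $|\zeta_n(\varphi)|$ is bounded over $n$, $g\in\mathcal G(\Lambda)$, $\|\varphi\|\le1$ and observation scores.*

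*(iv) For every $\Lambda$, $\sqrt N\|\eta_n^N(\varphi)-\eta_n(\varphi)\|_2$ is bounded over $n$, $N$, $g\in\mathcal G(\Lambda)$ and $\|\varphi\|\le1$.*

Condition (O) is used only in the proof that (i) implies (ii).

**Theorem 3.2.** *Assume (O), (B), (3.1) and $g\in\mathcal G(\Lambda)$. Let $F_n=(\varphi(x_n)-\eta_n(\varphi))(T_n-\mathbb Q_n(T_n))$. As $N\to\infty$, $\sqrt N(\zeta_n^N-\zeta_n)(\varphi)$ converges in law to a centered Gaussian variable with variance*
$$
\sum_{k=0}^n\eta_k(\Xi_k^2),\qquad \Xi_k(x)=G_{k,n}(x)\,\mathbb Q_n\big(F_n-\mathbb Q_n(F_n)\,\big|\,x_k=x\big).
$$
*This variance is at most $C_2^2$ for every $n$.*

Assumption (A) implies (O) and (B); see Section 4.1. Since $\zeta_n$ and $\zeta_n^N$ vanish on constants, these results contain Theorems 3.1 and 3.2 of Del Moral, Doucet and Singh (2015). The equivalence of (ii) and (iv) also means that any theorem giving (iv) for an ergodic signal carries over to the derivative with no further assumption on that signal.

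The following example shows that (O) cannot be omitted for a family of signals. Let $X_n=(\xi_n,\xi_{n+1})$, where the $\xi_n$ are independent and uniform on $\{\pm1,\dots,\pm L\}$, and let $L$ index the family. Then (B) holds, because $X_0,X_2,X_4,\dots$ are independent. Take $g_k=1$, $t_k=\operatorname{sign}\xi_{k+1}$ for $k<n$, $t_n=0$ and $\varphi=\operatorname{sign}\xi_{n+1}$, so that $\zeta_n(\varphi)=0$.

Fix $n$ and $N$ and let $L\to\infty$. With probability tending to one, the backward kernel of every particle is concentrated on its parent, so Algorithm 1 reduces to the path-space method. Two particles have distinct ancestors $j$ steps back with probability $(1-1/N)^j$. Hence
$$
\lim_{L\to\infty}\mathbb E\,\zeta_n^N(\varphi)^2=\frac{N-1}{N^2}\sum_{j=1}^n(1-1/N)^j .
$$
The right side tends to $(1-1/N)^2$ as $n\to\infty$, so (ii) fails.

## 4 Application to particular signals and to parameter estimation

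### 4.1 Hyperbounded signals

Suppose that, for some $m\ge1$, $q>2$ and $K<\infty$,
$$
\|P^mh\|_{k,q}\le K\|h\|_{k+m,2}\qquad\text{for all }k\text{ and }h. \tag{4.1}
$$
If $\pi_k(A)\le\varepsilon$, Hölder's inequality gives $\|1_AP^mh\|_{k,2}\le\vartheta\|h\|_{k+m,2}$ with $\vartheta=K\varepsilon^{1/2-1/q}$. Keeping every $m$th constraint in the definition of $\kappa$ bounds the probability there by $\vartheta^{\lceil\ell/m\rceil}$. Thus $\kappa(\varepsilon)\le\vartheta^{1/m}$ once $\vartheta\le1$, and $\kappa(\varepsilon)\to0$.

Under (A) we have $\rho^{-2}\pi_{k+1}(z)\le f(z|x)\le\rho^2\pi_{k+1}(z)$. This gives (4.1), $\omega\ge\rho^{-2}$ and $\alpha(m)\le2(1-\rho^{-2})^m$.

### 4.2 One-sided bounds on the transition density

**Corollary 4.1.** *Statements (i)–(iv) hold for a stationary signal with $\alpha(m)\to0$ whenever $dx$ is finite and $f$ is bounded above. They all fail for some stationary signal on $(0,1]$ with $f\ge1/2$.*

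*Proof.* If $f\le\rho$, then for $\pi$-almost every $x$ we have $P(x,A)\le\rho\int_{A\cap\{\pi>0\}}dz$. This bound tends to zero uniformly as $\pi(A)\to0$, so $\kappa(\varepsilon)\to0$.

For the second claim, let $I_i=(2^{-i},2^{1-i}]$ for $i\ge1$, and let $f(z|x)=\frac12+2^{i-1}1_{I_i}(z)$ for $x\in I_i$. The uniform law is invariant. The probability of $\ell$ consecutive visits to $I_i$ is at least $2^{-i-\ell+1}$, so $\kappa(\varepsilon)\ge1/2$ for all $\varepsilon>0$. ∎

### 4.3 Autoregressive signals

**Corollary 4.2.** *Let $X_{n+1}=\phi X_n+\xi_{n+1}$ be stationary on $\mathbb R$, where $0<|\phi|<1$ and the $\xi_n$ are i.i.d. and integrable with an arbitrary density. Then (i)–(iv) hold if and only if $\mathbb E|\xi_1|^p<\infty$ for every $p$.*

*Proof.* Translation is continuous in $L^1$, so $x\mapsto P(x,\cdot)$ is continuous in total variation. For the same reason $P^m(x,\cdot)-P^m(x',\cdot)\to0$ in total variation for all $x,x'$. Dominated convergence gives $\alpha(m)\to0$.

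Suppose that all moments are finite. Let $U(x)=1+|x|^p$ and $\vartheta=2|\phi|^p$. Since $PU/U\to|\phi|^p$ at infinity, $PU\le\vartheta U$ outside a compact interval $J$. Let $E$ be the support of $\pi$. By continuity, $P(x,\cdot)\ll\pi$ for every $x\in E$. By compactness, $\sup_{x\in E\cap J}P(x,A)\to0$ as $\pi(A)\to0$.

The Cauchy–Schwarz inequality now gives $\varepsilon>0$ such that $\pi(A)\le\varepsilon$ implies both $\pi(1_AU)\le\vartheta$ and $P(1_AU)\le\vartheta U$ on $E$. Iterating yields $\kappa(\varepsilon)\le\vartheta$. As $p$ is arbitrary, (B) holds.

Conversely, suppose that $\mathbb E|\xi_1|^p=\infty$. Then $\mathbb E|X_0|^p=\infty$. With $b=3/|\phi|$, it follows that $\mathbb P(|X_0|>b^\ell)\ge b^{-(p+1)\ell}$ for infinitely many $\ell$. The event $\sum_{i=1}^\ell|\xi_i|\le2^\ell$ is independent of $X_0$ and has probability tending to one. When both events occur, $|X_j|\ge3^\ell-2^\ell$ for all $j\le\ell$. Taking $A_j=\{|x|>R\}$ with $R$ large gives $\kappa(\varepsilon)\ge b^{-(p+1)}$ for every $\varepsilon>0$. ∎

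Thus the uniform bound holds for Gaussian and Laplace noise and fails for Student noise. In the Gaussian case the scores for $\phi$ and the noise variance are polynomials, so they satisfy (3.1).

### 4.4 Recursive maximum likelihood

Recursive maximum likelihood estimates $\nabla\log p(y_n|y_{0:n-1})$ by
$$
\frac{\eta_n^N(\nabla g_n)+\zeta_n^N(g_n)}{\eta_n^N(g_n)} .
$$
Assume (O), (B) and $g\in\mathcal G(\Lambda)$, and suppose that the scores and the functions $\nabla g_n$ satisfy (3.1). The proof of (iv) below applies to every $\mathbb L_r$ norm and every test function satisfying (3.1). Since the denominator is at least one, this estimate has $\mathbb L_r$ error of order $N^{-1/2}$, uniformly in $n$, when the parameter is held fixed.

## 5 Conclusion

For ergodic signals and likelihoods bounded above and below, Algorithm 1 is uniformly stable exactly when the derivative that it estimates is uniformly bounded. Condition (B) decides this from the signal alone.

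The result has two limits. First, necessity refers to bounds that hold for all bounded likelihoods, so a particular observation model may be stable when (B) fails. Second, likelihoods that vanish at infinity, as in the stochastic volatility model, are not covered. For such potentials the exact flow can be stable while the particle system diverges (Caffarel et al., 2024), so a characterization would have to take a different form.

## 6 Appendix

The auxiliary results assume (B) and $g\in\mathcal G(\Lambda)$. Constants $C<\infty$, $c>0$ and $\bar\rho\in(0,1)$ may change from line to line. They depend only on $\alpha(\cdot)$, $\kappa(\cdot)$, $\omega$, $\Lambda$, $(K_p)$ and the exponents and levels in the statement at hand. They never depend on $N$, $g$ or the time indices.

For $L\ge1$, let $\mathcal D_k(L)$ be the set of last terms $\mu_k$ of sequences $\mu_0,\dots,\mu_k$ of nonnegative measures such that
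$$
\mu_j(1)\le1,\qquad\mu_0\le L\pi_0,\qquad\mu_{j+1}\le L\mu_jP .
$$
Both $\pi_k$ and $\eta_k$ belong to $\mathcal D_k(\Lambda)$. So does the law $\bar\eta_k=\mathbb E\eta_k^N=\mathbb E\widetilde\eta_k$ of one particle, because $\widetilde\eta_{j+1}\le\Lambda\eta_j^NP$.

**Lemma 6.1.** *For $L,p\ge1$ there is $\varepsilon\in(0,1/L]$ with the following properties.*

*(a) If $h_k,\dots,h_n\ge0$ satisfy $h_j\le LPh_{j+1}$, $h_n\le a$ and $\pi_j(h_j>a)\le\varepsilon$ for all $j$, then $\|h_k\|_{k,p}\le2a$.*

*(b) Every $\mu\in\mathcal D_k(L)$ satisfies $\|d\mu/d\pi_k\|_{k,p}\le2/\varepsilon$.*

*Proof.* Choose $\varepsilon$ with $\kappa(\varepsilon)\le L^{-p}/2$.

(a) Let $\tau\le n-k$ be the first $i\ge0$ with $h_{k+i}(X_{k+i})\le a$. Then $\mathbb P(\tau\ge\ell)\le\kappa(\varepsilon)^\ell$, so $\mathbb EL^{p\tau}\le2$. The sequence $L^ih_{k+i}(X_{k+i})$ is a bounded submartingale. Optional stopping gives $h_k(X_k)\le a\,\mathbb E(L^\tau|X_k)$, and Jensen's inequality proves (a).

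(b) The densities $h_j=d\mu_j/d\pi_j$ exist and are bounded. By the Markov property,
$$
h_{j+1}(X_{j+1})\le L\,\mathbb E\big(h_j(X_j)\,|\,X_{j+1},\dots,X_k\big).
$$
Also $h_0\le1/\varepsilon$ and $\pi_j(h_j>1/\varepsilon)\le\varepsilon$. The definition of $\kappa$ does not depend on the direction of time. So the proof of (a) applies to $X_k,X_{k-1},\dots,X_0$ with $a=1/\varepsilon$. ∎

Part (b) with $p=2$ shows that, for $\mu\in\mathcal D_k(L)$, any $h$ and any $0\le w\le1$,
$$
\mu(|h|)\le C\|h\|_{k,2},\qquad \mu\big(|P^mw-\pi_{k+m}(w)|\big)\le C\alpha(m)^{1/2}. \tag{6.1}
$$
We shall also use the implication
$$
h\ge0,\quad\eta_j(h)\ge\tfrac14,\quad\|h\|_{j,4}\le K\quad\Longrightarrow\quad\pi_j(h\wedge1)\ge c(K)>0. \tag{6.2}
$$
To see it, note that $h\le(h\wedge1)^{1/2}(1+h)$. Hölder's inequality then gives $\frac14\le\pi_j(h\wedge1)^{1/2}(1+K)\|d\eta_j/d\pi_j\|_{j,4}$, and the last factor is bounded by Lemma 6.1(b).

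**Lemma 6.2.** *Let $L,p\ge1$. If $h_k,\dots,h_n\ge0$ satisfy $h_j\le LPh_{j+1}$, $h_n\le1$ and $\eta_j(h_j)\le1$ for all $j$, then $\|h_k\|_{k,p}\le C$.*

*Proof.* For $j\ge m$, (6.1) gives $\Lambda^m\eta_j(A)\ge\eta_{j-m}P^m(A)\ge\pi_j(A)-C\alpha(m)^{1/2}$. For $j<m$ we have $\Lambda^m\eta_j\ge\pi_j$. Hence $\pi_j(h_j>a)\le\Lambda^m/a+C\alpha(m)^{1/2}$. Choose $m$ and then $a\ge1$ large, and apply Lemma 6.1(a). ∎

The next lemma gives the stability of the exact filter.

**Lemma 6.3.** *There is $\bar\rho<1$ such that, for every $p\ge1$ and all $k\le n$:*

*(a) $\|G_{k,n}\|_{k,p}+\|1/G_{k,n}\|_{k,p}\le C$;*

*(b) $\|Q_{k,n}h\|_{k,p}\le C\|h\|_{n,4p}$;*

*(c) $\|Q_{k,n}h\|_{k,p}\le C\bar\rho^{\,n-k}\|h\|_{n,8p}$ whenever $\eta_n(h)=0$.*

*Proof.* (a) The first bound is Lemma 6.2 with $h_j=G_{j,n}$. By (6.2), it follows that $\pi_j(G_{j,n}\wedge1)\ge c$.

If $j+m\le n$, then $G_{j,n}\ge\Lambda^{-m}P^m(G_{j+m,n}\wedge1)$, and so
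$$
\pi_j\big(G_{j,n}<c\Lambda^{-m}/2\big)\le2\alpha(m)/c .
$$
If $j+m>n$, this set is empty. Jensen's inequality gives $1/G_{j,n}\le\Lambda P(1/G_{j+1,n})$. Now apply Lemma 6.1(a) with $m$ large and $a=2\Lambda^m/c$.

(b) By (a), the measures $\pi_kQ_{k,j}$ have mass at most some $C\ge1$. Hence $\pi_kQ_{k,n}/C\in\mathcal D_n(\Lambda)$. Jensen's inequality gives $|Q_{k,n}h|^{2p}\le G_{k,n}^{2p-1}Q_{k,n}(|h|^{2p})$. By Cauchy–Schwarz and (6.1),
$$
\pi_k(|Q_{k,n}h|^p)\le\pi_k(G_{k,n}^{2p-1})^{1/2}\,\pi_kQ_{k,n}(|h|^{2p})^{1/2}\le C\|h\|_{n,4p}^p .
$$

(c) First let $\|h\|\le1$. Put $\psi_j=Q_{j,n}h$ and $e_j=\eta_j(|\psi_j|)$. Then $\eta_j(\psi_j)=0$ and $e_j\le e_{j+1}$. Define $a_n=1$ and $a_j=\max(e_j,a_{j+1}/2)$, so that $a_{j+1}/2\le a_j\le a_{j+1}$. Lemma 6.2, applied to $|\psi_j|/a_j$ with $L=2\Lambda$, gives
$$
\|\psi_j\|_{j,p}\le Ca_j\quad\text{for every }p. \tag{6.3}
$$

We claim that there are $m\ge1$ and $c'\in(0,\frac12]$ such that $e_{j-m}\le(1-c')a_j$ for $m\le j\le n$. This is clear if $e_j\le a_j/2$.

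Otherwise the positive and negative parts satisfy $\eta_j(\psi_j^\pm/a_j)>\frac14$. By (6.2) and (6.3), the functions $w_\pm=(\psi_j^\pm/a_j)\wedge1$ satisfy $\pi_j(w_\pm)\ge c$. By (6.1), for a fixed large $m$,
$$
\eta_{j-m}\big(P^mw_+\wedge P^mw_-\big)\ge c/2 .
$$
Since $|\psi_{j-m}|=Q_{j-m,j}|\psi_j|-2\big(Q_{j-m,j}\psi_j^+\wedge Q_{j-m,j}\psi_j^-\big)$, we obtain $e_{j-m}\le e_j-c\Lambda^{-m}a_j$. This proves the claim.

It follows that $a_{j-m}\le(1-c')a_j$. By (6.3), $\|\psi_k\|_{k,p}\le C\rho_0^{n-k}$ with $\rho_0<1$ independent of $p$.

Now let $\|h\|_{n,8p}=1$. Split $h$ into $h1_{|h|\le a}$ and $h1_{|h|>a}$, and center both parts under $\eta_n$. The second part has $\|\cdot\|_{n,4p}$ norm at most $C/a$. The bounded case and (b) give $\|Q_{k,n}h\|_{k,p}\le Ca\rho_0^{n-k}+C/a$. Take $a=\rho_0^{-(n-k)/2}$. ∎

We turn to the particle system. If $h$ is an $\mathcal F_{k-1}$-measurable function of the state at time $k$, write $[h]_p=\|h(X_k^1)\|_p$. For deterministic $h$, (6.1) gives $[h]_p\le C\|h\|_{k,2p}$.

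Let $V_k^N=\sqrt N(\eta_k^N-\widetilde\eta_k)$ be the local sampling error. Jensen's inequality and the Marcinkiewicz–Zygmund inequality, applied conditionally on $\mathcal F_{k-1}$, give for $p\ge2$
$$
\|\eta_k^N(h)\|_p\vee\|\widetilde\eta_k(h)\|_p\le[h]_p,\qquad\|V_k^N(h)\|_p\le C[h]_p. \tag{6.4}
$$

The next three lemmas are used to show that the backward kernels forget. Fix $k$ and an $\mathcal F_{k-1}$-measurable function $v_k$ with values in $[0,1]$. For $j\ge k$ set
$$
v_{j+1}=M_{j+1}^Nv_j,\qquad d_j(x,x')=(v_j(x)-v_j(x'))^2,\qquad W_j=\prod_{i=k}^{j-1}\eta_i^N(\bar g_i).
$$
Then $v_j$, $d_j$ and $W_j$ are $\mathcal F_{j-1}$-measurable. Define a deterministic symmetric measure on $\mathcal X^2$ by
$$
\nu_j(F)=\mathbb E\big[W_j^2\,\widetilde\eta_j^{\otimes2}(d_jF)\big].
$$

**Lemma 6.4.** *We have $\nu_{j+1}\le\nu_jQ_{j+1}^{\otimes2}$. Moreover, let $h\ge0$ be bounded, let $q(x,z)=\bar g_j(x)f(z|x)$, and put*
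$$
H_j[h](x,x')=\Big(\int h(z)\sqrt{q(x,z)q(x',z)}\,dz\Big)^2 .
$$
*Then $H_j[h]\le Q_{j+1}h\otimes Q_{j+1}h$ and*
$$
\nu_{j+1}(h\otimes h)\le\nu_j(Q_{j+1}h\otimes Q_{j+1}h)-\nu_j(H_j[h]).
$$

*Proof.* The bound on $H_j[h]$ is the Cauchy–Schwarz inequality. Let $\bar q(z)=\eta_j^N(q(\cdot,z))$ and $M=M_{j+1}^N$. Then
$$
W_{j+1}\widetilde\eta_{j+1}(dz)=W_j\bar q(z)\,dz,\qquad\bar q(z)M(z,dx)=\eta_j^N(dx)q(x,z).
$$
Let $\sigma^2(z)$ be the variance of $v_j$ under $M(z,\cdot)$. We have
$$
M^{\otimes2}d_j(z,z')=d_{j+1}(z,z')+\sigma^2(z)+\sigma^2(z').
$$
Multiply this identity by $W_j^2\bar q(z)\bar q(z')F(z,z')$ with $F\ge0$ bounded, integrate in $z,z'$, and take expectations. The left side becomes $\mathbb E[W_j^2(\eta_j^N)^{\otimes2}(d_j\,Q_{j+1}^{\otimes2}F)]$. Since $d_j$ vanishes on the diagonal, conditioning on $\mathcal F_{j-1}$ gives
$$
\Big(1-\frac1N\Big)\nu_jQ_{j+1}^{\otimes2}(F)=\nu_{j+1}(F)+\mathbb E\Big[W_j^2\iint\bar q(z)\bar q(z')F(z,z')\big(\sigma^2(z)+\sigma^2(z')\big)dz\,dz'\Big]. \tag{6.5}
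$$
This proves the first assertion.

Now take $F=h\otimes h$. Since $2\sigma^2(z)=M^{\otimes2}d_j(z,z)$, the double integral in (6.5) equals
$$
\iint\eta_j^N(dx)\eta_j^N(dx')\,d_j(x,x')\Big(\int h\bar q\,dz\Big)\Big(\int_{\bar q>0}h(z)\frac{q(x,z)q(x',z)}{\bar q(z)}dz\Big).
$$
When $x$ is a particle, $q(x,z)=0$ wherever $\bar q(z)=0$. So by Cauchy–Schwarz, the product of the last two factors is at least $H_j[h](x,x')$. The expectation in (6.5) is therefore at least $(1-1/N)\nu_j(H_j[h])$. We obtain
$$
\nu_{j+1}(h\otimes h)\le(1-1/N)\,\nu_j\big(Q_{j+1}h\otimes Q_{j+1}h-H_j[h]\big).
$$
The integrand is nonnegative, so the factor $1-1/N$ may be dropped. ∎

**Lemma 6.5.** *Assume also (O). Then $\nu_n(1)\le C\bar\rho^{\,n-k}$ for all $n\ge k$ and $N\ge1$.*

*Proof.* Let $a_k=1$, $a_{j+1}=\max(a_j/2,\nu_{j+1}(1))$ and $L=2\Lambda^2$. The marginals of $\nu_k$ are at most $\bar\eta_k$. By Lemma 6.4 and induction, the marginals of $\nu_j/a_j$ belong to $\mathcal D_j(L)$.

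It suffices to find a constant $m\ge1$ such that
$$
\nu_{j+m}(1)\le a_j/2\qquad\text{for all }j\ge k. \tag{6.6}
$$
Indeed, we then have $a_j\le\frac12\max(a_{j-1},a_{j-m})$ for $j\ge k+m$, and $a_j\le\Lambda^{2m}$ for smaller $j$. By induction $a_j\le2\Lambda^{2m}2^{-(j-k)/m}$.

By Lemma 6.3(a) and (6.1), there is $C_0\ge1$ that bounds $\mu(G_{i,l}^2)$, $\mu(G_{i,l}^4)$ and $\mu(1/G_{i,l})$ for all $i\le l$ and $\mu\in\mathcal D_i(L)$. Fix $j$ and $m$. For $j\le i\le j+m$ put
$$
\nu_i'=\nu_i/a_j,\qquad h_i=G_{i,j+m},\qquad e_i=\nu_i'(h_i\otimes h_i).
$$
We have $\nu_i'(1)\le\nu_j'(G_{j,i}\otimes G_{j,i})\le C_0$, so the marginals of $\nu_i'/C_0$ belong to $\mathcal D_i(L)$. The sequence $e_i$ is nonincreasing, $e_j\le C_0$, and $e_{j+m}=\nu_{j+m}'(1)$.

Suppose that (6.6) fails. Then $e_i>\frac12$ for all $i$. Cauchy–Schwarz gives $\frac14<\nu_i'(1)\,\nu_i'(h_i^2\otimes h_i^2)\le C_0^2\,\nu_i'(1)$. Hence $\nu_i'(1)\ge c_0:=1/(4C_0^2)$.

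We show that $e_i$ then drops by a fixed amount in a fixed number of steps. Let $l=i+s<j+m$ and $H=H_l[h_{l+1}]$, so that $H\le h_l\otimes h_l$. The measure $\nu_i'Q_{i,l}^{\otimes2}-\nu_l'$ is nonnegative, and its integral of $h_l\otimes h_l$ is $e_i-e_l$. Together with Lemma 6.4, this gives
$$
e_i-e_l\ge\nu_i'Q_{i,l}^{\otimes2}(H)-\nu_l'(H),\qquad e_l-e_{l+1}\ge\nu_l'(H).
$$
Put $\lambda=\nu_i'(P^s)^{\otimes2}$, whose mass is at most $C_0$. Adding the two inequalities yields
$$
e_i-e_{l+1}\ge\Lambda^{-2s}\lambda(H)\ge\Lambda^{-2s}C_0^{-1}\lambda(\sqrt H)^2. \tag{6.7}
$$

Let $w_z(x)=1\wedge\big(f(z|x)/\pi_{l+1}(z)\big)$, defined for $\pi_{l+1}$-almost every $z$. Since $f(z|x)\ge\pi_{l+1}(z)w_z(x)$ and $\sqrt{w_z}\ge w_z$,
$$
\sqrt H\ge\Lambda^{-1}\int\pi_{l+1}(dz)\,h_{l+1}(z)\;w_z\otimes w_z .
$$
We have $\int\pi_{l+1}(dz)\pi_l(w_z)=\omega_l\ge\omega$. So the set $E=\{z:\pi_l(w_z)\ge\omega/2\}$ satisfies $\pi_{l+1}(E)\ge\omega/2$. By Cauchy–Schwarz,
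$$
\pi_{l+1}(1_Eh_{l+1})\ge\frac{\pi_{l+1}(E)^2}{\pi_{l+1}(1/h_{l+1})}\ge\frac{\omega^2}{4C_0}.
$$
For $z\in E$, apply (6.1) to each marginal of $\nu_i'/C_0$. For a fixed large $s$, this gives
$$
\lambda(w_z\otimes w_z)=\nu_i'(P^sw_z\otimes P^sw_z)\ge\frac{c_0\omega^2}{4}-C\alpha(s)^{1/2}\ge\frac{c_0\omega^2}{8}.
$$

Substituting into (6.7), we get $e_i-e_{i+s+1}\ge c_1>0$, where $s$ and $c_1$ do not depend on $m$. For $m=(s+1)\lceil C_0/c_1\rceil$ this forces $e_{j+m}\le0$, a contradiction. ∎

**Lemma 6.6.** *For every $\beta>1$ there are $N_0$ and $C$ such that $\mathbb EW_n^{-2}\le C\beta^{\,n-k}$ for all $n\ge k$ and $N\ge N_0$.*

*Proof.* Let $\lambda_j=\mathbb E[W_j^{-2}\eta_j^N]=\mathbb E[W_j^{-2}\widetilde\eta_j]$ and $b_j=\max_{k\le i\le j}\lambda_i(1)$. Then $\lambda_k=\bar\eta_k$ and $\lambda_{j+1}\le\Lambda^3\lambda_jP$. Hence $\lambda_j/b_j\in\mathcal D_j(\Lambda^3)$.

Fix $m\ge1$. For $j\le i\le j+m$ let $U_i=(W_i/W_j)\,\eta_i^N(G_{i,j+m})$. This is a martingale with values in $[\Lambda^{-m},\Lambda^m]$, and $U_{j+m}=W_{j+m}/W_j$. Its increments have conditional variance at most $\Lambda^{2m}/N$. On that interval the map $u\mapsto u^{-2}$ is $2\Lambda^{3m}$-Lipschitz. So for $N\ge N_0:=4m\Lambda^{8m}$,
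$$
\mathbb E(U_{j+m}^{-2}\,|\,\mathcal F_j)\le U_j^{-2}+2\Lambda^{4m}\sqrt{m/N}\le\eta_j^N(G_{j,j+m}^{-2})+1 .
$$
By (6.1) and Lemma 6.3(a),
$$
\lambda_{j+m}(1)\le\lambda_j(G_{j,j+m}^{-2}+1)\le C_1b_j,
$$
where $C_1\ge1$ does not depend on $m$. By induction, $b_n\le\Lambda^{2m}C_1^{(n-k)/m}$. Choose $m$ with $C_1^{1/m}\le\beta$. ∎

**Lemma 6.7.** *Assume also (O) and (3.1), and let $u_n=\overline T_n^N-\widetilde\eta_n(\overline T_n^N)$. For every $p\ge1$, we have $[u_n]_p\le C$ for all $n\ge0$ and $N\ge1$.*

*Proof.* We first show that, for $v_k$ as above and all $N$,
$$
[v_n-\widetilde\eta_n(v_n)]_p^p\le\mathbb E\,\widetilde\eta_n^{\otimes2}(d_n^{1/2})\le C\bar\rho^{\,n-k}. \tag{6.8}
$$
The first inequality is Jensen's, since $0\le v_n\le1$. By Cauchy–Schwarz, the middle term is at most $(\nu_n(1)\,\mathbb EW_n^{-2})^{1/2}$. Lemmas 6.5 and 6.6, with $\beta$ close to one, prove (6.8) for $N\ge N_0$. If $N=1$, then $v_n$ is constant for $n>k$.

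For $2\le N<N_0$, generate each particle by drawing a parent with probability proportional to its weight and then moving it with $P$. Given the positions, the joint density factorizes over the parent indices. These indices are therefore conditionally independent, with laws given by the backward kernels. Thus $v_n(X_n^i)$ is the conditional expectation, given $\mathcal F_n$, of $v_k$ evaluated at the time-$k$ ancestor of $X_n^i$.

At each step, whatever the past, all particles choose the same parent with probability at least $N^{1-N}$. Hence
$$
\mathbb E|v_n(X_n^1)-v_n(X_n^2)|\le(1-N^{1-N})^{n-k}.
$$
Only finitely many $N$ are involved, so (6.8) follows.

Next let $\bar t_0=t_0$ and $\bar t_k(z)=\int M_k^N(z,dx)t_k(x,z)$. By (2.2),
$$
\overline T_n^N=\sum_{k=0}^nM_n^N\cdots M_{k+1}^N\bar t_k .
$$
We have $\widetilde\eta_{j+1}(dz)M_{j+1}^N(z,dx)\le\Lambda\eta_j^N(dx)P(x,dz)$. With Jensen's inequality, (6.1) and (3.1), this gives
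$$
[\bar t_k]_q\le C\ \text{ for every }q,\qquad[M_{j+1}^Nv]_p^p\le\Lambda[v]_p^p \tag{6.9}
$$
for every $\mathcal F_{j-1}$-measurable function $v$.

Let $m=n-k$ and split $\bar t_k$ according to whether $|\bar t_k|\le a$. Apply (6.8) to the bounded part, after an affine rescaling. Apply (6.9) and Markov's inequality to the rest. For every $q$, the $k$th term of the sum, centered under $\widetilde\eta_n$, then has $[\cdot]_p$ norm at most
$$
Ca\,\bar\rho^{\,m/p}+C\Lambda^{m/p}a^{-q}.
$$
Take $a=\bar\rho^{\,-m/(2p)}$ and fix $q$ with $\Lambda\bar\rho^{\,q/2}<1$. Both terms are then summable in $m$. ∎

Finally we recall a classical result that needs no condition on the signal.

**Lemma 6.8** (Del Moral, 2004, Theorem 9.3.1 and Proposition 9.4.2). *Let $g\in\mathcal G(\Lambda)$ and let $h_0,\dots,h_n,\varphi$ be bounded. As $N\to\infty$, $(V_k^N(h_k))_{k\le n}$ converges in law to a vector of independent centered Gaussian variables with variances $\eta_k(h_k^2)-\eta_k(h_k)^2$. Also, $\sqrt N(\eta_n^N-\eta_n)(\varphi)$ converges in law to a centered Gaussian variable with variance $\sum_{k=0}^n\eta_k\big((Q_{k,n}(\varphi-\eta_n(\varphi)))^2\big)$.*

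### 6.1 Proof of Theorem 3.1

**(i) implies (ii) and (iv).** Fix $k\le n$. Let $m=n-k$, $\bar\varphi=\varphi-\eta_n(\varphi)$ and $S=\sum_{j=k+1}^nt_j$. For a function $F$ of $x_{k:n}$, let
$$
\mathbf Q(F)(x_k)=\int Q_{k+1}(x_k,dx_{k+1})\cdots Q_n(x_{n-1},dx_n)F(x_{k:n}).
$$
Define
$$
G=G_{k,n},\qquad\psi=Q_{k,n}\bar\varphi,\qquad B=u_kG+\mathbf Q(S),\qquad D=u_k\psi+\mathbf Q(\bar\varphi S),
$$
$$
Z_k(\mu)=\frac{\mu(D)}{\mu(G)}-\frac{\mu(\psi)\mu(B)}{\mu(G)^2}. \tag{6.10}
$$
This is the covariance of $\varphi(x_n)$ and $\overline T_k^N(x_k)+S$ under the path law proportional to $\mu(dx_k)Q_{k+1}\cdots Q_n$.

Consider the corresponding path law started from $\eta_{k-1}^N$ at time $k-1$. Under it, $x_{k:n}$ has the path law started from $\widetilde\eta_k$, and $x_{k-1}$ given $x_{k:n}$ has law $M_k^N(x_k,\cdot)$. By (2.2), $Z_{k-1}(\eta_{k-1}^N)=Z_k(\widetilde\eta_k)$. Also $Z_n(\eta_n^N)=\zeta_n^N(\varphi)$ and $Z_0(\widetilde\eta_0)=\zeta_n(\varphi)$. Therefore
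$$
\zeta_n^N(\varphi)-\zeta_n(\varphi)=\sum_{k=0}^n\big(Z_k(\eta_k^N)-Z_k(\widetilde\eta_k)\big). \tag{6.11}
$$

We now bound the functions in (6.10). Let $R_jh(x)=\int Q_j(x,dz)t_j(x,z)h(z)$. By (3.1), $\|R_jh\|_{j-1,p}\le C\|h\|_{j,2p}$. Hence, by Lemma 6.3, $\mathbf Q(t_j)=Q_{k,j-1}R_jG_{j,n}$ is bounded in every $\|\cdot\|_{k,p}$.

Similarly, $\mathbf Q(\bar\varphi t_j)=Q_{k,j-1}\chi_j$ with $\chi_j=R_jQ_{j,n}\bar\varphi$, and $\|\chi_j\|_{j-1,p}\le C\bar\rho^{\,n-j}$ for every $p$. Put $b_j=\eta_{j-1}(\chi_j)$. The function $\chi_j-b_jG_{j-1,n}$ is centered under $\eta_{j-1}$ and satisfies the same bounds as $\chi_j$. Lemma 6.3(c) gives
$$
\|\mathbf Q(\bar\varphi t_j)-b_jG\|_{k,p}\le C\bar\rho^{\,j-1-k}\bar\rho^{\,n-j}.
$$
Let $b=\sum_{j=k+1}^nb_j$. With Lemma 6.7 and Hölder's inequality we obtain, for every $p$,
$$
[G]_p+[1/G]_p\le C,\quad[\psi]_p\le C\bar\rho^{\,m},\quad[B]_p\le C(m+1),\quad[D-bG]_p\le C(m+1)\bar\rho^{\,m}. \tag{6.12}
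$$

Replacing $D$ by $D-bG$ does not change the differences in (6.11). Pass from $\widetilde\eta_k$ to $\eta_k^N$ in (6.10) one factor at a time. By (6.4), a factor $\mu(h)$ has $\mathbb L_p$ norm at most $[h]_p$ under either measure, and its increment has norm at most $C[h]_p/\sqrt N$. Since $1/\mu(G)\le\mu(1/G)$, the factor $1/\mu(G)$ has norm at most $C$, and its increment has norm at most $C/\sqrt N$. Hölder's inequality and (6.12) give
$$
\sqrt N\,\|Z_k(\eta_k^N)-Z_k(\widetilde\eta_k)\|_r\le C(m+1)\bar\rho^{\,m}.
$$
Summing over $k$ proves (ii).

The same argument with $Z_k(\mu)=\mu(\psi)/\mu(G)$ bounds $\sqrt N\|(\eta_n^N-\eta_n)(\varphi)\|_r$. It does not use (O), and it proves (iv).

**(ii) implies (iii).** Take $N=1$, for which $\zeta_n^N=0$.

**Each of (iii) and (iv) implies (i).** Define
$$
\alpha_\Lambda(m)=\sup\ \eta_k\big(|Q_{k,k+m}(\varphi-\eta_{k+m}(\varphi))|\big),
$$
where the supremum is over $k$, $g\in\mathcal G(\Lambda)$ and $\|\varphi\|\le1$. Note that $\alpha_1=\alpha$.

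*Step 1: $\alpha_\Lambda(m)\to0$.* Let $\psi_j=Q_{j,n}\bar\varphi$ and $e_j=\eta_j(|\psi_j|)$, which is nondecreasing in $j$. Under (iii), take $s_j=\operatorname{sign}\psi_j$. Then
$$
C\ge\zeta_n(\varphi)=\sum_{j<n}e_j\ge(n-k)e_k .
$$
Under (iv), Lemma 6.8 and Fatou's lemma give $C\ge\sum_j\eta_j(\psi_j^2)\ge(n-k)e_k^2$. In both cases $\alpha_\Lambda(m)\to0$, and in particular $\alpha(m)\to0$.

*Step 2: the filter forgets remote likelihoods.* Let $g,g'\in\mathcal G(\Lambda)$ agree from time $k$ on, and let $\eta_n,\eta_n'$ be their filters. We claim that, for $n\ge k$ and $\|\varphi\|\le1$,
$$
|\eta_n(\varphi)-\eta_n'(\varphi)|\le4\alpha_\Lambda(n-k). \tag{6.13}
$$
The reason is that a mixture of two such filters is again such a filter.

Let $\gamma_j(h)=\mathbb E[h(X_j)\prod_{i<j}g_i(X_i)]$, and define $\gamma_j'$ likewise. Choose $a\in(0,1)$ with $a\gamma_n(1)=(1-a)\gamma_n'(1)$. Set
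$$
\gamma_j''=a\gamma_j+(1-a)\gamma_j',\qquad w_j=a\,\frac{d\gamma_j}{d\gamma_j''}\in[0,1],\qquad g_j''=w_jg_j+(1-w_j)g_j' .
$$
Then $g''\in\mathcal G(\Lambda)$, $\gamma_0''=\pi_0$ and $\gamma_j''(g_j''Ph)=\gamma_{j+1}''(h)$. So $\gamma''$ is the unnormalized filter of $g''$, and $\eta_n''=(\eta_n+\eta_n')/2$.

Since $g_j''=g_j$ for $j\ge k$,
$$
\eta_k''(w_k\,Q_{k,n}''h)=\frac{a\gamma_n(h)}{\gamma_n''(1)}=\frac{\eta_n(h)}2 .
$$
Take $h=\varphi-\eta_n''(\varphi)$. The right side equals $(\eta_n-\eta_n')(\varphi)/4$, and the left side is at most $\alpha_\Lambda(n-k)$ in absolute value. This proves (6.13).

*Step 3: $\kappa(\varepsilon)\to0$.* For $j\ge m$, apply (6.13) with $g'$ equal to $1$ before time $j-m$ and equal to $g$ from then on. Then $\eta_j'\le\Lambda^m\pi_j$, and so
$$
\eta_j(A)\le\Lambda^m\pi_j(A)+4\alpha_\Lambda(m).
$$
For $j<m$ this holds because $\eta_j\le\Lambda^m\pi_j$. Choose $m$ and then $\varepsilon>0$ so that $\pi_j(A)\le\varepsilon$ implies $\eta_j(A)\le1/\Lambda$, for all $j$ and all $g\in\mathcal G(\Lambda)$.

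Given sets $A_k,\dots,A_{k+\ell-1}$ with $\pi_j(A_j)\le\varepsilon$, let $g_j=1+(\Lambda-1)1_{A_j}$ at these times and $g_j=1$ otherwise. Then $\eta_j(g_j)\le2$, and
$$
\Lambda^\ell\,\mathbb P(X_j\in A_j,\ k\le j<k+\ell)\le\gamma_{k+\ell}(1)=\prod_{j=k}^{k+\ell-1}\eta_j(g_j)\le2^\ell .
$$
Hence $\kappa(\varepsilon)\le2/\Lambda$. Since $\Lambda$ is arbitrary, (B) holds. ∎

### 6.2 Proof of Theorem 3.2

The argument follows the scheme of Del Moral, Doucet and Singh (2015) and Jasra (2015). In this subsection $n$ is fixed.

We have $\Lambda^{-k}\pi_k\le\eta_k\le\Lambda^k\pi_k$ and $\bar\eta_k\le\Lambda^k\pi_k$. By (iv) and truncation, $\eta_k^N(h)\to\eta_k(h)$ in $\mathbb L_1$ for every $h\in L^1(\pi_k)$. The same holds for $\widetilde\eta_k(h)=\mathbb E(\eta_k^N(h)|\mathcal F_{k-1})$.

Let $\overline T_k(z)=\mathbb Q_k(T_k\,|\,x_k=z)$, which lies in every $L^p(\pi_k)$. Put $\Delta_k=\overline T_k^N-\overline T_k$. We show by induction that $[\Delta_k]_1\to0$, starting from $\Delta_0=0$. Define
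$$
J_z(x)=g_{k-1}(x)f(z|x)\big(\overline T_{k-1}(x)+t_k(x,z)-\overline T_k(z)\big).
$$
Then $\int\pi_{k-1}(|J_z|)dz<\infty$, and $\eta_{k-1}(J_z)=0$ for almost every $z$. By (1.1) and (2.2),
$$
[\Delta_k]_1\le\Lambda[\Delta_{k-1}]_1+\int\mathbb E|\eta_{k-1}^N(J_z)|\,dz .
$$
The integrand tends to zero and is at most $\Lambda^{k-1}\pi_{k-1}(|J_z|)$. Dominated convergence completes the induction. By (6.9), every $[\Delta_k]_q$ is bounded in $N$, so $[\Delta_k]_p\to0$ for every $p$.

A covariance is unaffected by additive constants, so $u_k$ may be replaced by $\overline T_k^N$ in (6.10). Let $B^*$, $D^*$ and $Z_k^*$ be obtained by using $\overline T_k$ instead. Then
$$
Z_k(\mu)-Z_k^*(\mu)=\frac{\mu(\Delta_k\psi)}{\mu(G)}-\frac{\mu(\psi)\mu(\Delta_kG)}{\mu(G)^2}.
$$
By the argument following (6.12), the increment of this expression between $\widetilde\eta_k$ and $\eta_k^N$ is $o(N^{-1/2})$ in $\mathbb L_2$.

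The functional $Z_k^*$ is a smooth function of the integrals of four deterministic functions. Under both measures these integrals converge in probability to
$$
\eta_k(G)=1,\qquad\eta_k(\psi)=0,\qquad\eta_k(B^*)=\mathbb Q_n(T_n),\qquad\eta_k(D^*)=\zeta_n(\varphi).
$$
The mean value theorem, (6.4) and (6.11) therefore give
$$
\sqrt N(\zeta_n^N-\zeta_n)(\varphi)=\sum_{k=0}^nV_k^N\big(D^*-\zeta_n(\varphi)G-\mathbb Q_n(T_n)\psi\big)+o_{\mathbb P}(1).
$$
By the Markov property under $\mathbb Q_n$, the argument of $V_k^N$ is $\Xi_k$, and $\eta_k(\Xi_k)=0$. Lemma 6.8 extends to these functions by truncation, since $\|V_k^N(h)\|_2\le\Lambda^{k/2}\|h\|_{k,2}$. This proves the convergence in law. The bound on the variance follows from Theorem 3.1(ii) and Fatou's lemma. ∎
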